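\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{Global convergence of a perturbed monotonic method for phase control problems with convex relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the control enters the dynamics nonlinearly, an optimal control may fail to exist, and minimizing sequences may have to chatter. We ask whether the monotonic algorithm of Salomon and Turinici, which makes small pointwise corrections, can build such a sequence. We consider finite-dimensional systems in continuous time, where a scalar control moves the field along a closed curve with nonvanishing curvature, as a phase does on a circle. Suppose that the curve is plane and convex, the relaxed cost is convex, and the step is small. We prove that an explicit, arbitrarily small perturbation of any Lipschitz initial guess and of the step parameter makes the cost decrease to its global infimum at the rate $O(\log^3k/k)$. The perturbation is summable over the iterations and does not depend on the problem. When no optimal control exists, this rate is optimal for the algorithm up to logarithms. If the curve is not plane and convex, the conclusion fails even for a linear cost.
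\end{abstract}

\section{Introduction}

Monotonic algorithms were developed for bilinear problems of quantum control \cite{TKO,ZR,MT}. They sweep through the time interval and correct the control at each instant, so that the cost $J$ can only decrease. Salomon and Turinici \cite{ST} extended them to a general nonlinear dependence on the control, when the dynamics is linear and the cost is concave in the state. Their update is
\begin{equation}\label{update0}
v^{k+1}(t)-v^k(t)=-\frac1\theta\,\Delta(v^{k+1},v^k)(t),
\end{equation}
where $\Delta$ is a difference quotient of the Hamiltonian. They allow $\theta$ to depend on $k$ and $t$, and show that the update is well posed for large $\theta$. Other nonlinear versions can be found in \cite{LTTS,RNK}.

In bilinear quantum control with a quadratic penalty, the iterates are relatively compact and their limit points are critical \cite{S05}. They converge if the penalty is large \cite{S05,BS}. A nonlinear dependence on the control changes the situation. Take a field $(\cos v(t),\sin v(t))$ of fixed amplitude, as in phase-only pulse design \cite{BJ}. If a weaker field would do better, it can only be imitated by faster and faster oscillations of the phase, and there may be no optimal control. Can the update \eqref{update0} find these oscillations? For large $\theta$ it never compares distant values of the control, and it stops at every critical point of $J$.

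We show that it can, after an arbitrarily small perturbation. Let the field be $b(v(t))$, where $b$ is a closed curve with nonvanishing curvature, and let the state be finite-dimensional. We take
\[
v^0(t)=\bar v(t)+\delta\,\xi_0(t),\qquad
\theta_k(t)=\theta+\frac{\eps}{(k+1)^2}\,\xi_{k+1}(t),
\]
where $\bar v$ is any Lipschitz function, $0<\delta,\eps\le1$, and the functions $\xi_j:[0,1]\to[0,1]$ are read off the binary digits of $t$. If $b$ is plane and convex, the relaxed cost is convex and $\theta$ is large, then
\[
J(v^K)-\inf J\le\frac CK\Big(\log\frac1\delta+\log K\,\log^2\frac K\eps\Big),\qquad K\ge2
\]
(Theorem~\ref{main}). No convergence of the iterates, strong or weak, is assumed. The condition on $b$ is necessary, and the power of $K$ cannot be improved when the infimum is not attained (Theorem~\ref{sharp}). For a plane convex curve and a nonconvex relaxed cost, we show that the weak limit of the fields, if it exists, satisfies Pontryagin's principle (Theorem~\ref{pmp}).

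Relaxed limits of optimal control algorithms were studied by Williamson and Polak \cite{WP}. The classical way to reach Pontryagin extremals is to use strong variations, that is, to replace the control by a global minimizer of the Hamiltonian on selected sets of times \cite{MP}. Whether a local dissipative dynamics can generate a finely oscillating minimizing sequence was asked, in mechanics, by Ball, Holmes, James, Pego and Swart \cite{BHJPS}. No solution of their viscoelastic model does so, while a dense set of solutions of a nonlocal variant does.

Our proof is closer to work on saddle points. In finite dimension, strict saddles are avoided by random initialization \cite{Lee}, although the escape may take exponential time \cite{Du}. Additive noise makes it fast \cite{Jin}. The idea of randomizing the step size appears in Chen, Li and Lu \cite{CLL}, who prove almost sure avoidance for coordinate descent under nondegeneracy assumptions, without a rate. For a continuum of particles, Chizat and Bach \cite{CB} obtain global optimality under the assumption that the gradient flow converges. Related nonlocal flows need not converge \cite{PP}. Rates are available for methods that change the masses of the particles or create new ones \cite{Ch,DGM}. Here the particles are the instants $t$, their masses are fixed, and every iteration is a monotonic sweep. We know of no earlier result in which a small-step monotonic algorithm reaches the infimum of a problem that requires chattering.

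Section~\ref{sec:pb} describes the problems and their relaxation. Section~\ref{sec:alg} contains the algorithm, the convergence proof and the optimality statements. Two applications are given in Section~\ref{sec:ex}.

\section{Problem formulation}\label{sec:pb}

Time is rescaled to $[0,1]$. Euclidean products and norms are written $x\cdot y$ and $|x|$, and those of $L^2(0,1)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We put $s_+=\max(s,0)$.

Let $b:\R\to\R^d$ be $2\pi$-periodic and of class $C^3$, with $b'(v)$ and $b''(v)$ linearly independent for every $v$. We minimize
\[
J(v)=\int_0^1F\big(t,v(t),X(t)\big)\,dt+G\big(X(1)\big)
\]
over measurable $v:[0,1]\to\R$, where $X(t)\in\R^n$ solves
\begin{equation}\label{state}
\partial_tX+A(t,v(t))X=B(t,v(t)),\qquad X(0)=X_0 .
\end{equation}
The control acts through the \emph{field} $b(v)$:
\begin{gather*}
A(t,v)=A_0(t)+\sum_{i=1}^db_i(v)A_i(t),\qquad
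B(t,v)=B_0(t)+\sum_{i=1}^db_i(v)B_i(t),\\
F(t,v,X)=F_0(t,X)+\ell(t)\cdot b(v).
\end{gather*}
The coefficients $A_i$, $B_i$ and $\ell$ are Lipschitz. The functions $F_0$ and $G$ are jointly continuous together with their first two derivatives in $X$. As in \cite{ST}, they are concave in $X$. The adjoint state solves
\begin{equation}\label{adj}
\partial_tY-A(t,v(t))^{\top}Y+\nabla_XF_0(t,X)=0,\qquad Y(1)=\nabla G(X(1)).
\end{equation}
These assumptions are in force throughout.

Let $U$ be the convex hull of $b(\R)$, and $\U$ the set of measurable maps $[0,1]\to U$. Replacing $b(v(t))$ by $u(t)$ defines a state $X_u$, an adjoint $Y_u$ and a \emph{relaxed cost} $\Phi(u)$, for every $u\in L^2(0,1;\R^d)$. Thus $J(v)=\Phi(b(v))$. We use the following standard consequences of Gronwall's lemma and Ascoli's theorem.
\begin{itemize}
\item The functions $X_u$ and $Y_u$ are bounded and Lipschitz in $t$, uniformly for $u\in\U$. On $\U$ we have $\|X_u-X_{u'}\|_\infty\le C\|u-u'\|$.
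\item Weak convergence in $\U$ implies uniform convergence of states and adjoints.
\item The functional $\Phi$ is $C^2$ on $L^2$, its Hessian is bounded on $\U$, and
\[
\nabla\Phi(u)(t)=P\big(t,X_u(t),Y_u(t)\big),
\]
where $P_i(t,X,Y)=\ell_i(t)+Y\cdot\big(B_i(t)-A_i(t)X\big)$.
\end{itemize}
The fields $b(v)$ are weakly dense in the weakly compact set $\U$ \cite{Warga}. Hence
\[
J^*:=\inf J=\min_{\U}\Phi .
\]
If $J$ has no minimizer, every minimizing sequence \emph{chatters}: no subsequence of its fields converges in measure. Indeed, the limit would take values in $b(\R)$ and would give a minimizer.

We call $b$ an \emph{oval} if $U$ is two-dimensional and $b(\R)$ is its relative boundary. For ovals we always take $d=2$. This amounts to choosing coordinates in the plane of the curve, and does not change the algorithm.

The convexity that we need is the following. There are a minimizer $u^*$ of $\Phi$ on $\U$ and $L>0$ such that
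\begin{equation}\tag{C}\label{C}
\Phi(u)-J^*+\|\nabla\Phi(u)-\nabla\Phi(u^*)\|^2\le L\,\langle\nabla\Phi(u),u-u^*\rangle
\quad\text{for all }u\in\U .
\end{equation}

\begin{lemma}\label{convex}
If $b$ is an oval and $\Phi$ is convex on $\U$, then \eqref{C} holds for every minimizer $u^*$.
\end{lemma}

\begin{proof}
If $u$ takes values in a compact subset of the interior of $U$, the Hessian at $u$ is nonnegative in all bounded directions. By density and continuity, it is a nonnegative operator at every $u\in\U$. Its average $Q$ over the segment $[u^*,u]$ satisfies $\nabla\Phi(u)-\nabla\Phi(u^*)=Q(u-u^*)$, so
\[
\|\nabla\Phi(u)-\nabla\Phi(u^*)\|^2\le\|Q\|\,\langle\nabla\Phi(u)-\nabla\Phi(u^*),u-u^*\rangle .
\]
Now $\langle\nabla\Phi(u^*),u-u^*\rangle\ge0$ by optimality, and $\Phi(u)-J^*\le\langle\nabla\Phi(u),u-u^*\rangle$ by convexity.
\end{proof}

\begin{rem}
Convexity of $\Phi$ is compatible with concavity in the state. Section~\ref{sec:lin} shows that linear systems with smooth convex costs fit both assumptions.
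\end{rem}

\section{Monotonic algorithms}\label{sec:alg}

We first study the update at a single instant. We then define the perturbed algorithm and prove its convergence.

\subsection{Tools for the pointwise update}

In our notation, \cite[Lemma 3.1]{ST} states that, for $u=b(v)$ and $u'=b(v')$,
\begin{equation}\label{incr}
J(v')-J(v)\le\int_0^1P\big(t,X_{u'}(t),Y_u(t)\big)\cdot\big(u'(t)-u(t)\big)\,dt .
\end{equation}
It follows from concavity by differentiating $Y_u\cdot(X_{u'}-X_u)$. Put
\[
\beta(v,v')=\int_0^1b'\big(v+\lambda(v'-v)\big)\,d\lambda ,
\]
so that $b(v')-b(v)=(v'-v)\beta(v,v')$. The function $\Delta$ of \cite{ST} is $P\cdot\beta$.

Let $r=1+\sup_{\U}\|X_u\|_\infty$. Let $M$ bound $|P(t,X,Y_u(t))|$ for $|X|\le r$ and $u\in\U$, and set
\[
\underline\theta=\max\big(1,\,2M\|b''\|_\infty\big).
\]

\begin{lemma}\label{step}
For $v\in\R$, $|p|\le M$ and $\theta\ge\underline\theta$, the equation
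\[
\theta\,(v'-v)=-p\cdot\beta(v,v')
\]
has a unique solution $v'=\V(v,p,\theta)$, and $\V$ is $C^2$. Write $h=v'-v$, $\Lambda=\partial_v\V$ and $s=p\cdot b''(v)$.
\begin{enumerate}
\item We have $\V(v+2\pi,p,\theta)=\V(v,p,\theta)+2\pi$ and $3/5\le\Lambda\le5/3$. The functions $h$ and $\Lambda$ are bounded and Lipschitz in $(v,p)$, uniformly in $\theta$.
\item The numbers $p\cdot b'(v)$, $-h$ and $\partial_\theta\V$ have the same sign, and
\[
|p\cdot b'(v)|\le2\theta|h|,\qquad |h|\le2\theta\,|\partial_\theta\V| .
\]
\item For a constant $C$ depending only on $M$ and $b$,
\[
-s\le\theta\log\Lambda+\frac{s_+^3}{4\theta^2}+C|h| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both partial derivatives of $\beta$ satisfy $|p\cdot\partial_i\beta|\le M\|b''\|_\infty/2\le\theta/4$. The contraction principle and the implicit function theorem give $\V$, with
\begin{equation}\label{deriv}
\Lambda=\frac{\theta-p\cdot\partial_1\beta}{\theta+p\cdot\partial_2\beta},\qquad
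\partial_\theta\V=\frac{-h}{\theta+p\cdot\partial_2\beta},\qquad
\nabla_p\V=\frac{-\beta}{\theta+p\cdot\partial_2\beta}.
\end{equation}
Item 1 follows, since $\beta$ is invariant under $(v,v')\mapsto(v+2\pi,v'+2\pi)$ and is bounded in $C^2$. As $\beta(v,v)=b'(v)$, we have $|\theta h+p\cdot b'(v)|\le\theta|h|/4$. Together with \eqref{deriv}, this gives item 2.

Finally $p\cdot\partial_i\beta=s/2+O(|h|)$. Hence $\theta\log\Lambda=-2\theta\operatorname{artanh}x+O(|h|)$, where $x=s/(2\theta)\in[-1/4,1/4]$. On this interval $-x\le-\operatorname{artanh}x+x_+^3$, which proves item 3.
\end{proof}

\subsection{The algorithm}

Given a measurable $v^0$ and measurable functions $\theta_k\ge\underline\theta$, the algorithm of \cite{ST} is
\begin{equation}\label{iter}
v^{k+1}(t)=\V\big(v^k(t),p_k(t),\theta_k(t)\big),\qquad
p_k(t)=P\big(t,X_{u^{k+1}}(t),Y_{u^k}(t)\big),
\end{equation}
where $u^k=b(v^k)$. Substitution in \eqref{state} gives a differential equation for $X_{u^{k+1}}$ which is measurable in $t$ and Lipschitz on $\{|X|\le r\}$. Its solution is a trajectory of \eqref{state}, so it stays in $\{|X|\le r-1\}$. Each sweep is therefore uniquely defined on $[0,1]$.

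Write $h^k=v^{k+1}-v^k$ and $\Lambda_k(t)=\Lambda(v^k(t),p_k(t),\theta_k(t))$. By \eqref{incr},
\begin{equation}\label{descent}
J(v^k)-J(v^{k+1})\ge\int_0^1\theta_k|h^k|^2\,dt\ge\|h^k\|^2 .
\end{equation}
The functions $p_k$ are Lipschitz in $t$ uniformly in $k$, however irregular the controls are. They also satisfy
\begin{equation}\label{pk}
\|p_k-\nabla\Phi(u^k)\|_\infty\le C\|h^k\| .
\end{equation}

To define the perturbation we use Steinhaus's classical device of splitting the binary digits of $t=\sum_{i\ge1}t_i2^{-i}$ into infinitely many sequences:
\[
\xi_j(t)=\sum_{i\ge0}2^{-i-1}\,t_{(2j+1)2^i},\qquad j\ge0 .
\]
Distinct $\xi_j$ use distinct digits. Fixing $t_1,\dots,t_N$ fixes at most $1+\log_2N$ leading digits of each $\xi_j$ and leaves the others free. This gives the property we need.

\begin{quote}
(R) On each dyadic interval of length $2^{-N}$, $N\ge1$, with normalized Lebesgue measure, the $\xi_j$ are independent. Each is uniformly distributed on an interval of length at least $1/(2N)$.
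\end{quote}

\begin{algo}[Perturbed monotonic algorithm]\label{alg}
Choose a Lipschitz function $\bar v$, a number $\theta\ge\underline\theta$, and $\delta,\eps\in[0,1]$. Set $v^0=\bar v+\delta\xi_0$. For $k=0,1,\dots$:
\begin{enumerate}
\item solve \eqref{adj} backward with the control $v^k$;
\item solve \eqref{state} and \eqref{iter} forward with $\theta_k=\theta+\eps(k+1)^{-2}\xi_{k+1}$.
\end{enumerate}
\end{algo}

The algorithm is deterministic. From now on, $C$ denotes constants that may depend on the problem, on $\theta$ and on the Lipschitz constant of $\bar v$. They do not depend on $t$, $\delta$, $\eps$ or the number of iterations.

\subsection{Convergence of the algorithm}

The factor $\Lambda_k(t)$ measures how an error in $v^k(t)$ is amplified. It exceeds $1$ near a nondegenerate maximum of the Hamiltonian $p_k(t)\cdot b$. The difficulty is that $p_k$ changes with $k$. The control may rest at a minimum while errors are damped exponentially. If that minimum turns into a maximum, the control may linger there for a long time.

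We use three lemmas. The first shows that the perturbations are amplified at most polynomially. The second deduces that periods of expansion are paid for by periods of contraction at nearby values of the control. The third compares expansion with the optimality gap.

Define
\begin{equation}\label{sigma}
\sigma_0=\delta,\qquad\sigma_{k+1}(t)=\max\big(\Lambda_k(t)\sigma_k(t),\ \eps|h^k(t)|\big).
\end{equation}

\begin{lemma}\label{amp}
For Algorithm~\ref{alg}, there is a function $Z\ge1$ with $\int_0^1Z\,dt\le C$ such that
\[
\sigma_k(t)\le(k+1)^6Z(t)\quad\text{for all $k\ge0$ and almost every $t$.}
\]
\end{lemma}

\begin{proof}
It suffices to prove $\int_0^1\sigma_k\,dt\le Ck^4$ for $k\ge1$, and to take $Z=1+\sum_{k\ge0}(k+1)^{-6}\sigma_k$. Fix $k\ge1$. By \eqref{sigma},
\[
\sigma_k\le\Gamma:=\delta\prod_{i=0}^{k-1}\Lambda_i+\eps\sum_{j=0}^{k-1}|h^j|\prod_{i=j+1}^{k-1}\Lambda_i .
\]
Through the recursion $v^{i+1}=\V(v^i,p_i,\theta_i)$, the quantity $\Gamma$ is a function of the values $v^0$, $(p_i)_{i<k}$ and $(\theta_i)_{i<k}$. By item 1 of Lemma~\ref{step}, it is Lipschitz in $(v^0,p_0,\dots,p_{k-1})$ for the maximum norm, with constant at most $C^k$, uniformly in the $\theta_i$.

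The functions $\bar v$ and $p_i$ are uniformly Lipschitz. We can therefore choose an integer $N$ with $1\le N\le Ck$ such that, on each dyadic interval $I$ of length $2^{-N}$, freezing these functions at the left endpoint $t_I$ changes $\Gamma$ by at most $1$. The functions $\xi_j$ are not frozen. Call the resulting quantity $\Gamma_I$. It is computed along the orbit
\[
w^0=\bar v(t_I)+\delta\xi_0,\qquad
w^{j+1}=\V\Big(w^j,\ p_j(t_I),\ \theta+\frac{\eps\,\xi_{j+1}}{(j+1)^2}\Big).
\]
The vectors $p_j(t_I)$ are fixed, so we may regard $w^k$ as a $C^1$ function of the variables $(\xi_0,\dots,\xi_k)\in[0,1]^{k+1}$. With all factors evaluated along this orbit,
\[
\frac{\partial w^k}{\partial\xi_0}=\delta\prod_{i=0}^{k-1}\Lambda_i,\qquad
\frac{\partial w^k}{\partial\xi_{j+1}}=\frac{\eps}{(j+1)^2}\,\partial_\theta\V\big(w^j,p_j(t_I),\theta_j\big)\prod_{i=j+1}^{k-1}\Lambda_i .
\]
Item 2 of Lemma~\ref{step} gives
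\begin{equation}\label{gamma}
\Gamma_I\le Ck^2\sum_{j=0}^k\Big|\frac{\partial w^k}{\partial\xi_j}\Big| .
\end{equation}

The function $w^k$ is monotone in each variable separately. This is clear for $\xi_0$. The derivative in $\xi_{j+1}$ has the sign of $\eps\,p_j(t_I)\cdot b'(w^j)$, and $w^j$ does not depend on $\xi_{j+1}$.

Moreover, the oscillation of $w^k$ in each variable is bounded independently of $k$. When $\xi_j$ alone varies, $w^j$ stays in an interval of length $2\pi q$, for a fixed integer $q$, because $\delta$ and the steps are bounded. All later maps are increasing and commute with translation by $2\pi$. So $w^k$ also stays in an interval of length $2\pi q$.

Consequently $\int_0^1|\partial w^k/\partial\xi_j|\,d\xi_j\le2\pi q$ for all values of the other variables. By (R), the average of $|\partial w^k/\partial\xi_j|$ over $t\in I$ is at most $4\pi qN$. By \eqref{gamma}, the average of $\sigma_k$ over $I$ is at most $1+Ck^2(k+1)N\le Ck^4$. Summing over $I$ ends the proof.
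\end{proof}

\begin{lemma}\label{abel}
Let $\delta,\eps>0$. For almost every $t$, every $K\ge2$ and every bounded Lipschitz function $a:\R\to[0,\infty)$,
\[
\sum_{k<K}a(v^k)\log\Lambda_k\le C\|a\|_\infty\log\frac{KZ}\delta
+C\operatorname{Lip}(a)\Big(1+\sum_{k<K}|h^k|\Big)\log\frac{KZ}\eps ,
\]
with $C$ independent of $a$. If $a$ is constant, this holds without the last term, also for $\eps=0$.
\end{lemma}

\begin{proof}
Fix $t$ with $Z(t)<\infty$. For $0\le k\le K$, put $a_k=a(v^k)$ and
\[
\rho_k=\log\frac{(K+1)^6Z}{\sigma_k}.
\]
These numbers are finite because $\delta>0$, and nonnegative by Lemma~\ref{amp}. By \eqref{sigma}, $\log\Lambda_k\le\rho_k-\rho_{k+1}$. Summation by parts gives
\begin{align*}
\sum_{k<K}a_k\log\Lambda_k&\le a_0\rho_0-a_K\rho_K+\sum_{k<K}(a_{k+1}-a_k)\rho_{k+1}\\
&\le a_0\rho_0+\operatorname{Lip}(a)\sum_{k<K}|h^k|\,\rho_{k+1}.
\end{align*}
This settles the case of constant $a$. In general we use $\sigma_{k+1}\ge\eps|h^k|$ and the inequality $x\log\frac1{(K+1)x}\le\frac1{K+1}$, valid for $x>0$. They yield
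\[
|h^k|\,\rho_{k+1}\le|h^k|\log\frac{(K+1)^7Z}\eps+\frac1{K+1},
\]
and it remains to sum over $k$.
\end{proof}

Now let $b$ be an oval, and let $\nu(v)$ be the outer unit normal to $U$ at $b(v)$. Then $\nu\cdot b'=0$ and $\nu\cdot b''<0$. The radius of curvature is bounded, so the inverse of the Gauss map is Lipschitz:
\begin{equation}\label{gauss}
|b(v)-b(w)|\le c\,|\nu(v)-\nu(w)| .
\end{equation}
Here and below, $c$ denotes constants depending only on $b$. For $u\in U$, set
\[
a(v,u)=\frac{\nu(v)\cdot(b(v)-u)}{|\nu(v)\cdot b''(v)|}.
\]
This function is nonnegative. It is bounded and Lipschitz in $v$, uniformly in $u$.

\begin{lemma}\label{geom}
Let $b$ be an oval, $v\in\R$, $u\in U$ and $p\in\R^2$. Put $g=p\cdot b'(v)$ and $s=p\cdot b''(v)$. Then
\begin{equation}\label{g1}
p\cdot(b(v)-u)\le-a(v,u)\,s+c|g| .
\end{equation}
If $p^*\in\R^2$ and $u$ minimizes $w\mapsto p^*\cdot w$ on $U$, then also
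\begin{equation}\label{g2}
a(v,u)\,s_+^2\le c\,\big(|p-p^*|^2+g^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $a=a(v,u)$ and $\nu=\nu(v)$. The vector $b(v)-u+ab''(v)$ is orthogonal to $\nu$. It is thus a bounded multiple of $b'(v)$, which gives \eqref{g1}.

Decompose $p=-\mu\nu+q$ with $q\perp\nu$. Then
\[
|q|\le c|g|,\qquad s_+\le c(\mu_++|q|),\qquad|\mu\nu+p^*|\le|p-p^*|+|q| .
\]
So \eqref{g2} follows if we show that $a\mu^2\le c|\mu\nu+p^*|^2$ for $\mu>0$. This is clear if $p^*=0$. Otherwise $u=b(v^*)$ and $p^*=-\mu^*\nu^*$ for some $v^*$, with $\nu^*=\nu(v^*)$ and $\mu^*>0$. Since $\nu^*\cdot(b(v)-u)\le0$, inequality \eqref{gauss} gives
\[
a\le c\,(\nu-\nu^*)\cdot(b(v)-u)\le c\,|\nu-\nu^*|^2 .
\]
Finally, $\mu|\nu-\nu^*|\le|\mu\nu-\mu^*\nu^*|+|\mu-\mu^*|\le2|\mu\nu+p^*|$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that $b$ is an oval and that \eqref{C} holds, as it does when $\Phi$ is convex on $\U$. There is $\theta^\star\ge\underline\theta$, depending only on the problem, with the following property. For every $\theta\ge\theta^\star$ and every Lipschitz $\bar v$, there is $C$ such that Algorithm~\ref{alg} satisfies these bounds for all $K\ge2$ and $\delta\in(0,1]$.
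\begin{enumerate}
\item For every $\eps\in(0,1]$,
\[
J(v^K)-J^*\le\frac CK\Big(\log\frac1\delta+\log K\,\log^2\frac K\eps\Big).
\]
\item If $b(v)=(\cos v,\sin v)$ and \eqref{C} holds with $u^*=0$, then
\[
J(v^K)-J^*\le\frac CK\log\frac K\delta
\]
for every $\eps\in[0,1]$. This includes the constant parameter $\theta_k\equiv\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
As in the regret analysis of gradient methods, we sum the linearized gaps. Put
\[
p^*=\nabla\Phi(u^*),\qquad e_k=J(v^k)-J^*,\qquad R_k=\langle\nabla\Phi(u^k),u^k-u^*\rangle .
\]
By \eqref{C}, $0\le e_k\le LR_k$. By first-order optimality on $\U$, the point $u^*(t)$ minimizes $w\mapsto p^*(t)\cdot w$ on $U$ for almost every $t$.

Let $a_k(t)=a(v^k(t),u^*(t))$, $g_k=p_k\cdot b'(v^k)$ and $s_k=p_k\cdot b''(v^k)$. Item 2 of Lemma~\ref{step} gives $|g_k|+g_k^2\le C|h^k|$. We also have $0\le\theta_k-\theta\le(k+1)^{-2}$ and $|\log\Lambda_k|\le1$. Hence \eqref{g1} and item 3 of Lemma~\ref{step} give, almost everywhere,
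\[
p_k\cdot(u^k-u^*)\le\theta a_k\log\Lambda_k+\frac{a_k(s_k)_+^3}{4\theta^2}+C\big(|h^k|+(k+1)^{-2}\big).
\]
Let $\kappa=cM\|b''\|_\infty$, with the constant $c$ of \eqref{g2}. This number does not depend on $\theta$, and
\[
a_k(s_k)_+^3\le\kappa|p_k-p^*|^2+C|h^k| .
\]
We integrate in $t$ and use \eqref{pk} to replace $p_k$ by $\nabla\Phi(u^k)$. All these functions are bounded, so the error is at most $C\|h^k\|$. By \eqref{C}, we obtain
\[
R_k\le\theta\int_0^1a_k\log\Lambda_k\,dt+\frac{\kappa L}{4\theta^2}R_k+C\big(\|h^k\|+(k+1)^{-2}\big).
\]
Take $\theta^\star=\max(\underline\theta,\sqrt{\kappa L})$. The term in $R_k$ on the right is then absorbed on the left. With
\[
E_K=\sum_{k<K}e_k,\qquad S_K=\sum_{k<K}\|h^k\|,
\]
we arrive at
\begin{equation}\label{EK}
E_K\le\frac{4L\theta}3\int_0^1\sum_{k<K}a_k\log\Lambda_k\,dt+C(1+S_K).
\end{equation}

The length $S_K$ is in turn controlled by $E_K$. By the Cauchy--Schwarz inequality and \eqref{descent},
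\begin{equation}\label{SK}
S_K^2\le\Big(\sum_{k<K}\frac1{k+1}\Big)\sum_{k<K}(k+1)(e_k-e_{k+1})\le CE_K\log K,
\end{equation}
because the last sum equals $E_K-Ke_K$.

For item 1, apply Lemma~\ref{abel} at each $t$ to the function $a(\cdot,u^*(t))$. Since $\log^2Z\le4Z$, we have $\|\log Z\|\le C$, and so $\int_0^1|h^k|\log Z\,dt\le C\|h^k\|$. Then \eqref{EK} and \eqref{SK} give
\[
E_K\le C\log\frac K\delta+C\Big(1+\sqrt{E_K\log K}\Big)\log\frac K\eps .
\]
Young's inequality yields $E_K\le C\big(\log(1/\delta)+\log K\log^2(K/\eps)\big)$. By monotonicity $Ke_K\le E_K$, and item 1 follows.

In item 2 we have $a(v,0)\equiv1$. The last assertion of Lemma~\ref{abel} gives
\[
E_K\le C\log\frac K\delta+C\sqrt{E_K\log K},
\]
whence $Ke_K\le E_K\le C\log(K/\delta)$.
\end{proof}

\begin{rem}
The initial guess need not be perturbed if the first sweep moves it enough. Let $\delta=0$, $\eps>0$ and $\log|h^0|\in L^1(0,1)$. In the proof of Lemma~\ref{abel}, define $\rho_0$ with $\sigma_1/\Lambda_0\ge\frac35\eps|h^0|$ in place of $\sigma_0$. Item 1 then holds with $\int_0^1\big|\log|h^0|\big|\,dt$ in place of $\log(1/\delta)$.
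\end{rem}

Without convexity, Lemma~\ref{amp} still identifies the possible limits. They satisfy Pontryagin's minimum condition, which is stronger than criticality.

\begin{theorem}\label{pmp}
Let $b$ be an oval, and run Algorithm~\ref{alg} with $\delta>0$, $\eps\in[0,1]$ and $\theta\ge\underline\theta$. If the whole sequence $u^k$ converges weakly to $u$, then
\[
\nabla\Phi(u)(t)\cdot u(t)=\min_{w\in U}\nabla\Phi(u)(t)\cdot w\quad\text{for almost every $t$.}
\]
\end{theorem}

\begin{proof}
The functions $p_k$ converge uniformly to $p=\nabla\Phi(u)$. By \eqref{descent}, $h^k(t)\to0$ almost everywhere. Fix such a $t$ with $Z(t)<\infty$ and $p(t)\ne0$. By item 2 of Lemma~\ref{step}, $p(t)\cdot b'(v^k(t))\to0$.

Since $b$ is an oval, $p(t)\cdot b$ has finitely many critical points in each period. Each is a nondegenerate global minimum or maximum. As the steps tend to zero, $v^k(t)$ converges to one of them. At a maximum, the second derivative $s$ is negative, and \eqref{deriv} gives $\Lambda_k(t)\to(2\theta-s)/(2\theta+s)>1$. This contradicts
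\[
\delta\prod_{i<k}\Lambda_i(t)\le\sigma_k(t)\le(k+1)^6Z(t).
\]
So $p\cdot u^k\to\min_{w\in U}p\cdot w$ almost everywhere, the case $p(t)=0$ being trivial. These functions are uniformly bounded and converge weakly to $p\cdot u$, so the two limits agree.
\end{proof}

\subsection{Optimality of the rate and of the geometry}

The next result allows any choice of the parameters in the small-step regime.

\begin{theorem}\label{sharp}
Consider the iteration \eqref{iter} with arbitrary measurable parameters $\theta_k(t)\ge\underline\theta$.
\begin{enumerate}
\item If $J$ has no minimizer, then for every $v^0$ and every $\gamma>2$,
\[
\limsup_{K\to\infty}\ K(\log K)^\gamma\,\big(J(v^K)-J^*\big)=+\infty .
\]
\item If $b$ is not an oval, there are a problem with linear $\Phi$, a constant $\bar v$ and $\delta_0>0$ such that $\inf_kJ(v^k)>J^*$ whenever $\|v^0-\bar v\|_\infty\le\delta_0$.
\end{enumerate}
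\end{theorem}

\begin{proof}
1. Otherwise $J(v^K)-J^*=O\big(K^{-1}(\log K)^{-\gamma}\big)$, and \eqref{descent} gives
\[
\sum_{2^j\le k<2^{j+1}}\|h^k\|\le\Big(2^j\big(J(v^{2^j})-J^*\big)\Big)^{1/2}=O(j^{-\gamma/2}).
\]
This is summable in $j$. Thus $v^k-v^0$ converges in $L^2$, and the limiting control is a minimizer, a contradiction.

2. We claim that some function $p\cdot b$ has a nondegenerate local minimum which is not global. Suppose not. Fix $v$, and let $N\neq0$ be the component of $b''(v)$ orthogonal to $b'(v)$. Let $q$ be orthogonal to $b'(v)$ and $b''(v)$, and let $\tau>0$. Both functions $(\tau N\pm q)\cdot b$ have a nondegenerate local minimum at $v$, hence a global one. Letting $\tau\to0$ shows that $q\cdot b$ is constant. So the curve is plane.

Taking $q=0$ shows that every $b(v)$ lies on the relative boundary of $U$, which is a topological circle. A continuous, locally injective map from a circle to a circle is onto. Hence $b$ is an oval, and this contradiction proves the claim.

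Let $\bar v$ be such a local minimum of $p\cdot b$. Take $\ell=p$ and $A=B=F_0=G=0$, so that $p_k\equiv p$. Choose $\delta_0$ such that $p\cdot b'(v)$ has the sign of $v-\bar v$ for $|v-\bar v|\le\delta_0$. By Lemma~\ref{step}, each map $\V(\cdot,p,\theta_k(t))$ is increasing, fixes $\bar v$, and moves the points of this interval toward $\bar v$. The interval is therefore invariant, and $J(v^k)\ge p\cdot b(\bar v)>J^*$ for all $k$.
\end{proof}

\section{Examples}\label{sec:ex}

We check the assumptions of Theorem~\ref{main} in two settings where optimal controls fail to exist.

\subsection{(I): Quantum control}

\subsubsection{Setting}

A two-level system starts in its ground state. It is driven by a resonant field whose phase can be chosen but whose amplitude cannot be reduced. The aim is to keep the time-integrated population of the excited state small. In suitable coordinates, the Bloch vector $X=(m,z)\in\R^2\times\R$ solves
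\[
\dot m=\Omega\,z\,u,\qquad\dot z=-\Omega\,u\cdot m,\qquad m(0)=0,\quad z(0)=1,
\]
with $u=(\cos v,\sin v)$. The cost is $J(v)=\int_0^1(1-z)\,dt$. We assume that the pulse area satisfies $0<\Omega\le1/2$.

\subsubsection{Mathematical formulation}

The cost is affine in the state, and $|m|^2+z^2=1$. The relaxed minimum is $0$ and is attained only at $u^*=0$. Hence $J$ has no minimizer. We verify \eqref{C} directly.

For $u\in\U$ the Bloch vector moves at speed at most $\Omega$, so $z\ge\cos\Omega$ and $|m|/z\le\tan\Omega$. Let $(m_w,z_w)$ be the derivative of the state with respect to $u$ in the direction $w\in L^2$. Then
\[
z_w=-\frac{m\cdot m_w}z,\qquad\dot m_w=\Omega\,(zw+z_wu),\qquad
\langle\nabla\Phi(u),w\rangle=\int_0^1\frac{m\cdot m_w}z\,dt .
\]
Since $\Omega\tan\Omega\le2/7$,
\[
\Big\|m_w-\Omega\int_0^{\,\cdot}zw\Big\|\le\frac27\|m_w\| .
\]
It follows that $\|m_w\|\le\frac7{10}\|w\|$. As $\cos\Omega\ge7/8$, we get $\|\nabla\Phi(u)\|\le\|m\|$, and in particular $\nabla\Phi(0)=0$.

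For $w=u$ we have $\Omega\int_0^tzu=m(t)$, so the same inequality gives $\|m_u-m\|\le\frac25\|m\|$. Therefore
\[
\langle\nabla\Phi(u),u\rangle\ge\Big(1-\frac25\cdot\frac87\Big)\|m\|^2\ge\frac12\|m\|^2 .
\]
Finally, $\Phi(u)=\int_0^1|m|^2/(1+z)\,dt\le\|m\|^2$. So \eqref{C} holds with $L=4$.

By item 2 of Theorem~\ref{main}, the algorithm of \cite{ST} with a large \emph{constant} $\theta$, started from $\bar v+\delta\xi_0$ with $\bar v$ Lipschitz and $0<\delta\le1$, satisfies $J(v^K)=O(\log K/K)$. Its fields have modulus one and converge weakly to zero. It thus builds a sequence of decoupling pulses.

\subsection{(II): Linear systems with convex costs}\label{sec:lin}

\subsubsection{Setting}

Let $b$ be an oval, let $D$ and $H$ be matrices, and consider
\[
\dot x=Dx+Hb(v),\quad x(0)=x_0,\qquad J(v)=\int_0^1f(t,x)\,dt+g(x(1)).
\]
Here $f$ and $g$ are jointly continuous together with their first two derivatives in $x$, and their Hessians lie between $0$ and $\lambda\,\mathrm{Id}$ for some $\lambda>0$. This covers the steering of a vehicle with constant speed or constant thrust. There is no smallness assumption, so any time horizon can be reached by rescaling.

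\subsubsection{Mathematical formulation}

Take as state $X=(x,W)$, where
\[
\dot W=DW+WD^\top+Hb(v)\,x^\top+x\,(Hb(v))^\top,\qquad W(0)=x_0x_0^\top .
\]
This system has the form \eqref{state}, and $W=xx^\top$ along every relaxed trajectory. The functions
\[
F_0=f(t,x)+\frac\lambda2\big(\operatorname{tr}W-|x|^2\big),\qquad
G=g(x)+\frac\lambda2\big(\operatorname{tr}W-|x|^2\big)
\]
are concave in $X$ and give the same cost. The added term plays the role of the second-order term in Krotov's method \cite{RNK}. Since $x$ is affine in $u$, the relaxed cost is convex, and item 1 of Theorem~\ref{main} applies.

For instance, let $\dot x=b(v)$, $f=|x-y(t)|^2$ and $g=0$, where $y$ is a Lipschitz path with $y(0)=x_0$. Suppose that $\dot y\in\U$, and that $\dot y$ lies in the interior of $U$ on a set of positive measure. The unique relaxed minimizer is $\dot y$, and no optimal control exists. For large $\theta$ and $\delta,\eps>0$, Algorithm~\ref{alg} gives $b(v^K)\rightharpoonup\dot y$ and $J(v^K)=O(\log^3K/K)$. By Theorem~\ref{sharp}, the cost is not $O(K^{-1}\log^{-3}K)$.

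Some perturbation is needed. Take the unit circle, $y\equiv0$ and $v^0\equiv0$. The gradient $\nabla\Phi(u^0)(t)=(1-t^2,0)$ is orthogonal to $b'(0)$, so the algorithm stays at $v^0$, whose cost is $1/3$.

\section{Conclusion}

For fields that move on an oval and convex relaxed costs, the small-step monotonic algorithm reaches the global infimum after an arbitrarily small, problem-independent perturbation. It does so even when every minimizing sequence must chatter, and its rate is then optimal for the algorithm up to logarithms. Among closed curves with nonvanishing curvature, ovals are exactly those for which this convergence holds in all convex problems.

The results concern continuous time. The proof uses time scales that are exponentially small in the number of iterations, and gives no guarantee on a fixed grid. We also do not know whether the perturbation of $\theta$ can be dropped in general, as it can in item 2 of Theorem~\ref{main}.

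\begin{thebibliography}{99}
\bibitem{BJ} A.~J. Baldwin and J.~A. Jones. Phase-only control of GRAPE shaped pulses. arXiv:2606.09624.
\bibitem{BHJPS} J.~M. Ball, P.~J. Holmes, R.~D. James, R.~L. Pego and P.~J. Swart. On the dynamics of fine structure. \emph{J. Nonlinear Sci.} 1 (1991), 17--70.
\bibitem{BS} L. Baudouin and J. Salomon. Constructive solution of a bilinear optimal control problem for a Schr\"odinger equation. \emph{Systems Control Lett.} 57 (2008), 453--464.
\bibitem{CLL} Z. Chen, Y. Li and J. Lu. On the global convergence of randomized coordinate gradient descent for non-convex optimization. arXiv:2101.01323.
\bibitem{Ch} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.} 194 (2022), 487--532.
\bibitem{CB} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
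\bibitem{DGM} Y. De Castro, S. Gadat and C. Marteau. Fast Spawn\&Prune (FS\&P): Global convergence of stochastic conic particle gradient descent via birth/death process. arXiv:2605.19784.
\bibitem{Du} S.~S. Du, C. Jin, J.~D. Lee, M.~I. Jordan, B. P\'oczos and A. Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.
\bibitem{Jin} C. Jin, R. Ge, P. Netrapalli, S.~M. Kakade and M.~I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{LTTS} M. Lapert, R. Tehini, G. Turinici and D. Sugny. Monotonically convergent optimal control theory of quantum systems under a nonlinear interaction with the control field. \emph{Phys. Rev. A} 78 (2008), 023408.
\bibitem{Lee} J.~D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.~I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176 (2019), 311--337.
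\bibitem{MT} Y. Maday and G. Turinici. New formulations of monotonically convergent quantum control algorithms. \emph{J. Chem. Phys.} 118 (2003), 8191--8196.
\bibitem{MP} D.~Q. Mayne and E. Polak. First-order strong variation algorithms for optimal control. \emph{J. Optim. Theory Appl.} 16 (1975), 277--301.
\bibitem{PP} S. Park and R.~L. Pego. Convergence and non-convergence in a nonlocal gradient flow. arXiv:2308.04281.
\bibitem{RNK} D.~M. Reich, M. Ndong and C.~P. Koch. Monotonically convergent optimization in quantum control using Krotov's method. \emph{J. Chem. Phys.} 136 (2012), 104103.
\bibitem{S05} J. Salomon. Limit points of the monotonic schemes. arXiv:quant-ph/0503072.
\bibitem{ST} J. Salomon and G. Turinici. A monotonic method for solving nonlinear optimal control problems with concave dependence on the state. arXiv:0906.3361.
\bibitem{TKO} D. Tannor, V. Kazakov and V. Orlov. Control of photochemical branching: novel procedures for finding optimal pulses and global upper bounds. In \emph{Time Dependent Quantum Molecular Dynamics}, Plenum, 1992, 347--360.
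\bibitem{Warga} J. Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.
\bibitem{WP} L.~J. Williamson and E. Polak. Relaxed controls and the convergence of optimal control algorithms. \emph{SIAM J. Control Optim.} 14 (1976), 737--756.
\bibitem{ZR} W. Zhu and H. Rabitz. A rapid monotonically convergent iteration algorithm for quantum optimal control over the expectation value of a positive definite operator. \emph{J. Chem. Phys.} 109 (1998), 385--391.
\end{thebibliography}

\end{document}
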